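# A Symmetrizability Criterion for Starting Data Transmission over an Arbitrarily Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetrizable arbitrarily varying channel (AVC) carries no data on its own. Shared correlation removes this obstacle, but a procedure that distributes it is also exposed to the jammer. We give a criterion for when such a procedure works. The AVC has finite alphabets, has no cost constraints and is not overheard. The procedure is a finite-dimensional quantum channel with inputs and outputs for the sender, the receiver and an adaptive jammer. We extend Ericson's symmetrizability condition to procedures, as a semidefinite program on a single use. A symmetrizable procedure does not get even one bit reliably through a symmetrizable AVC. If the sender's ports are classical, every other procedure restores the common randomness-assisted capacity of every AVC with logarithmically many uses. For quantum ports the same holds after adding half-erased entangled pairs, which are useless alone and cannot in general be omitted. A source whose environment is held by the jammer, and which cannot emit bound entangled states, works exactly when none of its states has a symmetric extension on the sender's side. We also obtain a single-letter positivity criterion for finite two-way AVCs with a non-listening jammer, and the exact threshold for an optical return link whose jammer injects fresh energy-limited states and collects the lost light.

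**Index Terms.** Arbitrarily varying channel, symmetrizability, symmetric extension, two-way channel, super-activation

## I. Introduction

In an arbitrarily varying channel (AVC) [1], a jammer selects the channel state in every transmission. The capacity without shared randomness is either zero or equal to the common randomness-assisted capacity $\bar C$ [2]. It is zero precisely when the channel is symmetrizable, meaning that the jammer can pose as a second sender [3], [4]. For quantum inputs the dichotomy persists [5], [6], but the criterion of [5] involves all blocklengths.

Little is needed to overcome symmetrizability. Any correlated memoryless source suffices, provided that the jammer neither influences nor observes it [7], [8]. For a bosonic channel with an energy-limited jammer, logarithmically many secret shared bits suffice [9]. Two-way communication under jamming has been studied for additive models [10].

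Nötzel and Seitz [11], [12] asked how communication can begin when the correlation must itself be distributed under attack, and proposed an optical procedure for the purpose. Their work leads to a general problem: *Which distribution procedures, run in the presence of the jammer, make a symmetrizable AVC usable?*

It is not enough that correlation survives every attack. Consider the adder channel
$$y=x+s,\qquad x,s\in\{0,1\},\tag{1}$$
which is symmetrizable and has $\bar C=1/2$. Random bits sent through (1) are correlated with the output under every mixture of states. They cannot help, since they are only further uses of the channel. We will see, however, that $O(\log n)$ uses of (1) in the *reverse* direction raise the capacity from $0$ to $1/2$.

In this work we allow any finite-dimensional quantum interaction between the three parties. The jammer may disturb it, listen to it and store what he hears. The deciding property is whether he can, in one use, act as a second sender who is interchangeable with the first. If he can, no interactive protocol works. If he cannot, every finite AVC reaches $\bar C$, either directly when the sender's ports are classical, or in general with a helper that is useless alone (Theorem 1). For sources whose environment belongs to the jammer, the criterion becomes monogamy of entanglement, and the helper is unnecessary in the absence of bound entanglement (Theorem 2). Theorem 3 solves an optical instance. The results contain the positivity theorem of [4] and the theorem of [7], for encoders with private randomness. They also show that the protocol of [11] needs a correction, and they supply one (Remark 6).

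The closest earlier criterion is Maurer's simulatability condition for authentication from a fixed classical source [13]. It concerns a marginal distribution, whereas ours concerns the joint state of both senders and lets the jammer act on the source. Non-extendibility has been used against impersonation in coordination games [14]. Our proofs draw on list decoding followed by authentication [15], the pairwise decoder of [4], and influence decoding of the long code [16]. Half-erasure helpers come from the super-activation of quantum and private capacity [17]–[19]. For Theorem 2 we combine the de Finetti argument of [20] with a distillation argument from [21].

Section II collects the tools, and Section III defines procedures and their symmetrizability. Section IV states and proves the results, with the optical case proved in the Appendix.

## II. Preliminaries

### A. Notation

Finite sets are written in boldface. Quantum systems are finite-dimensional, except in the optical model and in the parties' private memories. We write $\Phi$ for a maximally entangled state. A primed system is a copy of the unprimed one, and $\mathsf F$ exchanges primed and unprimed systems. A measurement is *informationally complete* (IC) if its effects span the Hermitian operators.

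A state $\rho_{AB}$ is *extendible* if it is the marginal of an $\mathsf F$-invariant state on $AA'B$. Separable states are extendible. A state is *distillable* if local operations and classical communication turn enough copies of it into arbitrarily good approximations of $\Phi$. It is *bound entangled* if it is neither separable nor distillable.

### B. Arbitrarily Varying Channels

An AVC is a conditional distribution $w(y|s,x)$ on finite sets $\mathbf Y,\mathbf S,\mathbf X$, without cost constraints. It is symmetrizable if, for some channel $\sigma(s|x')$, the expression $\sum_s\sigma(s|x')w(y|s,x)$ is symmetric in $x,x'$. With $w_q=\sum_sq(s)w(\cdot|s,\cdot)$, one has $\bar C(w)=\min_q\max_pI(p;w_q)$. We use two facts.

* **(A1)** For $R<\bar C(w)$ there are $n^2$ deterministic codes of length $n$ and rate at least $R$ whose error, averaged over codes and messages, tends to zero uniformly in $s^n$ [2].
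* **(A2)** At a fixed rate above the capacity of a memoryless channel, the success probability decays exponentially in $n$, uniformly over codes [22].

### C. Quantum Strategies

Suppose two parties exchange a fixed finite sequence of finite-dimensional messages.

* **(S1)** The strategies of each party are represented by positive operators, which form a compact convex set defined by linear equations. The final state of one party is linear in the operator $\Xi$ of the other. If the first party finally accepts or rejects, it accepts with probability $\operatorname{tr}(\Gamma_{\rm acc}\Xi)$ for some $\Gamma_{\rm acc}\ge0$. Every strategy $\Gamma$ of the first party has $\operatorname{tr}(\Gamma\Xi)=1$. Independent strategies, interleaved in any order, are represented by the tensor product [23].
* **(S2)** If the acceptance probability is at most $p$ for all $\Xi$, then $\Gamma_{\rm acc}\le p\,\Gamma$ for some strategy $\Gamma$ [23, Theorem 9].

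We also need duality for state discrimination on a separable Hilbert space [24].

* **(S3)** For finitely many positive trace-class operators $W_j$, the supremum of $\sum_j\operatorname{tr}(\Pi_jW_j)$ over measurements $\{\Pi_j\}$ equals $\inf\{\operatorname{tr}Y:Y\ge W_j\ \forall j\}$.

### D. Quantum Optics

Quadratures satisfy $[\hat x,\hat p]=i$, and $\hat x^2+\hat p^2$ is twice the photon number plus one. In a two-mode squeezed vacuum (TMSV) on modes $B,B_0$ with squeezing $r>0$ and $g=\tanh r$, the observables $\hat x_B-g\hat x_{B_0}$ and $\hat p_B+g\hat p_{B_0}$ have mean zero and variance $(1-g^2)/2$. A phase-insensitive Gaussian channel with power gain $G$ and added quadrature variance $\nu$ exists whenever $\nu\ge|G-1|/2$.

## III. Correlation Distribution Procedures

A *procedure* is a quantum channel
$$\Lambda:A_0B_0J\to ABE .$$
The sender supplies $A_0$ and obtains $A$. The receiver supplies $B_0$ and obtains $B$. The jammer supplies $J$ and obtains $E$. Any port may be trivial. A port is *classical* if dephasing it in a fixed basis leaves $\Lambda$ unchanged.

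A *$\Lambda$-assisted code* for $w$ schedules $n$ uses of $w$ and $k$ uses of $\Lambda$ in any fixed order. Sender and receiver start uncorrelated and may apply arbitrary local quantum operations between uses. The jammer knows the code and has a quantum memory. He produces each input $J$ and each state $s$ by an arbitrary operation on all that he has received so far. He receives only the systems $E$, so, as usual, he does not overhear $w$. The error is averaged over messages and maximized over jammers.

We call $\Lambda$

* *enabling* if, for every AVC $w$, every rate below $\bar C(w)$ is achievable with $k=O(\log n)$;
* *useless* if, for every symmetrizable $w$, every code with at least two messages has error at least $1/4$, whatever $n$ and $k$ are.

Example (1) shows that no procedure is both.

Let $T_1:A_0'\to JM$ and $T_2:EM\to A'$ be channels, where $M$ is a memory. Through them the jammer can offer ports $A_0',A'$ to a simulated sender. Put
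$$\Lambda_T=T_2\circ\Lambda\circ T_1:\ A_0A_0'B_0\to AA'B .$$
We call $\Lambda$ *symmetrizable* if $T_1,T_2$ can be chosen such that
$$\mathsf F\circ\Lambda_T=\Lambda_T\circ\mathsf F.\tag{2}$$
By (S1), this is a semidefinite feasibility problem. When $\Lambda$ is an AVC from sender to receiver, it is the usual condition.

Three kinds of procedure appear in the results.

*Half-erased pair.* The procedure $\mathcal E$ has no inputs. The receiver obtains one qubit of a maximally entangled pair. A fair coin decides whether the sender or the jammer obtains the other qubit, and the remaining party obtains an erasure flag. It satisfies (2) with $T_2=\mathrm{id}$.

*Exposed source.* Here $A_0,B_0$ are trivial and $\Lambda$ is an isometry $J\to ABE$, so the jammer holds the entire environment. Its set of states is
$$\mathcal Q=\{\operatorname{tr}_E\Lambda(\sigma):\sigma\text{ a state on }J\}.$$
If $J$ is trivial, the source emits a fixed state whose purification goes to the jammer.

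*Optical return link.* The receiver's mode $B_0$ and the jammer's mode $J$ meet on a beam splitter of transmissivity $\eta\in(0,1)$. The sender obtains the mode $\hat a_A=\sqrt\eta\,\hat a_{B_0}+\sqrt{1-\eta}\,\hat a_J$, and the jammer obtains the other output. Before each use he selects, possibly by measuring his memory, any state of $J$ with mean photon number at most $P$. He prepares it afresh and keeps a purification.

## IV. Main Results and Proofs

**Theorem 1.** Let $\Lambda$ be a finite-dimensional procedure.

1. If $\Lambda$ is symmetrizable, it is useless.
2. If $\Lambda$ is not symmetrizable and $A_0,A$ are classical, it is enabling.
3. For arbitrary ports, $\Lambda\otimes\mathcal E$ is enabling if and only if $\Lambda$ is not symmetrizable.
4. Some procedures are useless but not symmetrizable. Hence $\mathcal E$ cannot be omitted in part 3, and two useless procedures can be enabling together.
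5. No rate above $\bar C(w)$ is achievable with $k=o(n)$.

**Theorem 2.** An exposed source is symmetrizable if and only if $\mathcal Q$ contains an extendible state. If $\mathcal Q$ contains no bound entangled state, the source is enabling if and only if no state in $\mathcal Q$ is extendible.

**Theorem 3.** The optical return link is enabling if
$$(1-\eta)(2P+1)<\eta,\tag{3}$$
and useless otherwise. Under (3), TMSV states of any squeezing $r>0$ and homodyne detection suffice.

**Corollary 4.** Let $v(a,b|s,a_0,b_0)$ be a finite two-way AVC whose jammer observes nothing. Using $v$ alone, with interaction and private randomness, the sender can transmit at a positive rate if and only if both of the following hold.

* (i) No mixture of states makes the distribution of $b$ independent of $a_0$ for every $b_0$.
* (ii) No channel $\sigma(a',s|a_0')$ makes $\sum_s\sigma(a',s|a_0')\,v(a,b|s,a_0,b_0)$ symmetric under $(a_0,a)\leftrightarrow(a_0',a')$.

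Moreover, every AVC from receiver to sender with $\bar C>0$ is an enabling procedure, even if its own deterministic capacity is zero.

**Remark 5.** An exposed source that can emit a separable state is useless, so in this setting entanglement is necessary. All entangled two-qubit states are distillable [25]. By the extendibility formula of [26], a two-qubit state $\rho$ purified by the jammer is therefore enabling exactly when
$$\operatorname{tr}\rho_A^2<\operatorname{tr}\rho^2-4\sqrt{\det\rho}.$$
For sources with bound entangled states, our criterion is exact only in the presence of $\mathcal E$.

**Remark 6.** A classical source $q(a,b|s)$ that is not overheard is enabling if and only if no distribution $\sigma(a',s)$ makes $\sum_s\sigma(a',s)q(a,b|s)$ symmetric in $a,a'$. For a single state $s$ this says that $a$ and $b$ are dependent, which is the condition of [7].

In [11], $a$ and $b$ are the signs of two homodyne outcomes, written as bits. The bit $a$ is uniform. For the coherent jamming states $s\in\{0,1\}$ one has $\mathbb P(b\ne s)=\tilde p$, where $\tilde p<1/4$ for amplitudes $\alpha\ge1$. Then $\mathbb P(b\neq s|a)<1/2$, so for each $a$ some mixture $\sigma_a$ of these two states makes $b$ uniform given $a$. Let the jammer draw $a'$ uniformly and use $\sigma_{a'\oplus1}$. Every triple $(a,a',b)$ with $a\ne a'$ then has probability $1/8$. Thus the sign procedure is useless for $\alpha\ge1$. The gap in [11] is that, for constant $b$, the effective channel is independent of its input but is not a binary symmetric channel.

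A finer quantization repairs the protocol for every $\alpha>0$. Let $a\in\{+,0,-\}$ record whether the sender's outcome lies above, within or below $[-\tau,\tau]$. For each of the three jamming states, the two outcomes are jointly Gaussian with positive covariance. For large $\tau$, the receiver's sign therefore agrees with $a=\pm$ with conditional probability above $1/2$, whatever the state. Since $a$ is independent of $(a',s)$, the cases $(a,a')=(+,-)$ and $(-,+)$ cannot give the same distribution of $b$. Symmetry would require both to have positive probability, so the procedure is not symmetrizable. By Theorem 1, $\bar C$ is achievable, as asserted in [11].

The proofs rest on three lemmas. The first limits the jammer to adding a few messages of his own, which he must choose without seeing the true one.

### Lists with Blind Insertions

**Lemma 7.** Let $\bar C(w)>0$. There is an integer $L$ with the following property. For every finite set $\mathbf U$ and $\varepsilon>0$ there are a length $\ell$, a stochastic encoder, a decoder producing a list $\mathbf L\subset\mathbf U$, and sets $\mathbf K(s^\ell)\subset\mathbf U$ of size at most $L$, such that for every message $u$ and every $s^\ell$,
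$$\mathbb P\big(u\in\mathbf L\subset\{u\}\cup\mathbf K(s^\ell)\big)\ge1-\varepsilon.\tag{4}$$

*Proof.* Project the functions $w_q(y|x)$ onto the space of functions $g(x,y)$ with $\sum_xg(x,y)=0$ for all $y$. Since no $w_q$ is independent of $x$, the image is a compact convex set that avoids zero. For a suitable multiple $g$ of its element of least norm, the functions $h_s(x,x')=\sum_yw(y|s,x)g(x',y)$ satisfy
$$\frac1{|\mathbf X|}\sum_xh_s(x,x)\ge1,\qquad\sum_{x'}h_s(x,x')=0.\tag{5}$$
Put $\gamma=\max|g|$ and $L=\lceil32\gamma^2|\mathbf S|\rceil$.

Let $\mathbf I=\mathbf U\times\{1,\dots,\lceil2L/\varepsilon\rceil\}$. The block has $m$ positions for each $t\in\mathbf X^{\mathbf I}$. The sender extends $u$ to $i\in\mathbf I$ by a uniform second entry, and sends $t_i$ at the positions labelled $t$. For each $j\in\mathbf I$ the receiver computes the average $Z_j$ of $g(t_j,y)$ over all positions. He lists the first entries of those $j$ with $Z_j>1/2$.

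Fix $s^\ell$, and let $f_s(t)$ be the fraction of positions labelled $t$ that have state $s$. Given $i$, and with $t$ uniform,
$$\mathbb EZ_j=\sum_s\mathbb E_t\big[f_s(t)\,h_s(t_i,t_j)\big].$$
Write $f_s=\sum_{D\subset\mathbf I}f_s^D$ for the orthogonal decomposition in which $f_s^D$ depends only on the coordinates in $D$ and averages to zero over each of them [27, Sec. 8.3]. Define
$$\iota_j=\sum_s\ \sum_{D\ni j,\ |D|\le2}\|f_s^D\|_2^2 .$$
Then $\sum_j\iota_j\le2\sum_s\|f_s\|_2^2\le2$.

By (5), for $j\ne i$ the function $h_s(t_i,t_j)$ has components only at $\{j\}$ and $\{i,j\}$. The function $h_s(t_i,t_i)$ is a constant of at least $1$ plus a component at $\{i\}$. The Cauchy–Schwarz inequality gives
$$|\mathbb EZ_j|\le\gamma\sqrt{|\mathbf S|\iota_j}\quad(j\ne i),\qquad\mathbb EZ_i\ge1-\gamma\sqrt{|\mathbf S|\iota_i}.$$

Call $j$ heavy if $\gamma\sqrt{|\mathbf S|\iota_j}>1/4$. There are at most $L$ heavy indices, and they depend only on $s^\ell$. Let $\mathbf K(s^\ell)$ consist of their first entries. The index $i$ is heavy with probability at most $\varepsilon/2$. For large $m$, Hoeffding's inequality gives $|Z_j-\mathbb EZ_j|<1/4$ for all $j$ with probability at least $1-\varepsilon/2$, uniformly in $i$ and $s^\ell$. This proves (4). ∎

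### Tests and Forgers

A *test* is a protocol with finitely many uses of $\Lambda$, no use of $w$ and no message. At one or two fixed times the sender writes down a *report* from a finite set. A *forger* is a jammer who, at each of these times, writes down an element of the same set without seeing her report. Let $u$ collect the reports and $u'$ the forged ones. Let $\beta(u,u')$ be the receiver's final subnormalized state. The forger is *perfect* if $\beta(u,u')=\beta(u',u)$ for all $u,u'$.

Now let the receiver finish with a fixed measurement, with outcome $b$. Run $N$ independent copies of the test in lockstep, so that all copies reach each report time together. A bounded function $f$ with $f(u,u',b)=-f(u',u,b)$ is a *winning score* if
$$\mathbb P\Big(\sum_{i=1}^Nf(u_i,u_i',b_i)\le0\Big)\to0\qquad(N\to\infty)\tag{6}$$
uniformly over forgers who attack all copies jointly.

**Lemma 8.** If some test has a winning score, then $\Lambda$ is enabling.

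*Proof.* Let $\bar C(w)>0$. We first send a single bit $c$. Run $N$ copies of the test. At the $j$-th report time, the sender transmits $c$ together with her $N$ current reports by the code of Lemma 7. The receiver obtains a list $\mathbf L_j$.

A *candidate for $c'$* consists of one entry with bit $c'$ from each list. It specifies reports $u_1,\dots,u_N$ for all copies. A candidate $(u_i)$ *beats* a candidate $(u_i')$ if $\sum_if(u_i,u_i',b_i)>0$. The receiver outputs $c'$ if some candidate for $c'$ beats every candidate for $1-c'$. By antisymmetry at most one bit qualifies. If none does, he outputs $0$.

Except with probability $2\varepsilon$, the event in (4) holds at all report times. The true reports are then a candidate for $c$, and every candidate for $1-c$ consists of elements of the sets $\mathbf K(s^\ell)$.

Order these sets in a fixed way. For $(l_1,l_2)\in\{1,\dots,L\}^2$, consider the forger who runs the jammer and, at report time $j$, writes down the reports in the $l_j$-th element of the current set $\mathbf K(s^\ell)$. He uses a default if that element is missing. This is a legitimate forger, because the jammer himself generates $s^\ell$ at that time. By (6) and a union bound, the error is at most $2\varepsilon+L^2o(1)$. Since $L$ does not depend on $N$, we can fix $\varepsilon$ and $N$ such that the error is at most $1/10$ for both bits and all jammers.

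Next, the sender draws a uniform key from $\{1,\dots,n^2\}$. She encodes it by a binary code of length $\Theta(\log n)$ and relative distance above $2/5$, which exists by the Gilbert–Varshamov bound. She sends the bits one after another as above, using fresh systems each time. Conditioning on the key and the earlier decisions only changes the jammer's initial memory, so each bit has conditional error at most $1/10$. By Azuma's inequality, with probability tending to one at most a fifth of the bits are wrong, and the key is recovered.

No input to $\Lambda$ depends on the key or on an output of $w$. The jammer's later states are therefore independent of the key. Using the key to select one of the codes in (A1) achieves any rate below $\bar C(w)$. ∎

**Lemma 9.** A finite-dimensional test without a perfect forger has a winning score.

*Proof.* Let the receiver's measurement be IC. By (S1), the distributions $p(u,u',b)$ produced by forgers form a compact convex set, and none of them is symmetric in $u,u'$. Their antisymmetric parts thus form a compact convex set that avoids zero. Its element $f$ of least Euclidean norm satisfies $\mathbb Ef\ge\|f\|^2>0$ for every forger. For small $\lambda>0$ there is hence a $\theta<1$ with
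$$\mathbb E\,e^{-\lambda f}\le\theta\quad\text{for every forger.}\tag{7}$$

Regard sender and receiver as one party, which collects the forged reports and accepts with probability $\zeta e^{-\lambda f}$, where $\zeta=e^{-\lambda\max|f|}$. By (7) and (S2), $\Gamma_{\rm acc}\le\zeta\theta\,\Gamma$. Therefore $\Gamma_{\rm acc}^{\otimes N}\le(\zeta\theta)^N\Gamma^{\otimes N}$. By (S1), every joint forger has $\mathbb E\,e^{-\lambda\sum_if(u_i,u_i',b_i)}\le\theta^N$. Markov's inequality gives (6). ∎

### Proof of Theorem 1

*Part 1.* The jammer draws a uniform message $m'$ and runs his own copy of the sender on it. He connects this copy to each use of $\Lambda$ through $T_1,T_2$, and to each use of $w$ through the symmetrizing channel of $w$. Every step of the resulting evolution commutes with the exchange of the two senders. The receiver's decision thus has the same distribution for the message pairs $(m,m')$ and $(m',m)$. For $m\neq m'$ the two success probabilities sum to at most one. With $M\ge2$ messages, the average success probability is at most $(M+1)/(2M)\le3/4$.

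*Part 2.* Consider the following *ideal experiment*, which is defined for every $\Lambda$.

1. The sender prepares $\Phi_{RA_0}$ and the receiver prepares $\Phi_{R_BB_0}$.
2. The sender hands in $R$, and the forger hands in a system $R'$.
3. The procedure is used once.
4. The sender hands in $A$, and the forger hands in $A'$.

The attainable states on $RA\,R'A'\,R_BB$ form a compact set $\mathcal K$ by (S1).

If $\mathcal K$ contains an $\mathsf F$-invariant state, then $\Lambda$ is symmetrizable. Indeed, the forger is described by a state $\tau_{R'JM}$ and a channel $T_2:EM\to A'$. Invariance forces $\tau_{R'}$ to be maximally mixed, so $\tau$ is the Choi state of a channel $T_1:A_0'\to JM$. The final state is then the Choi state of $\Lambda_T$, and its invariance is (2).

If $A_0,A$ are classical, the final state is diagonal on $R$ and $A$. Let the sender measure these systems and use the outcomes as her two reports. A perfect forger for this test would give an invariant state in $\mathcal K$. So there is none, and Lemmas 8 and 9 apply.

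*Part 3.* If $\Lambda$ is symmetrizable, so is $\Lambda\otimes\mathcal E$, and part 1 applies. Suppose that it is not. We may use the two factors separately: an unneeded factor receives fixed inputs and its outputs are discarded, which a forger could simulate himself.

Embed $R$ and $A$ in a total of $d$ qubits. Our test follows the ideal experiment, except that the sender hands in each qubit as follows. The procedure $\mathcal E$ is used $K$ times. She picks a uniform position $i$ among those at which she received a qubit, and performs the Bell measurement of teleportation there. She records $i$ and the outcome, or a default if she received nothing. The records for $R$ form her first report and those for $A$ her second. The receiver keeps all his systems.

Suppose this test has a perfect forger. Apply the following channel to the final state of the reports, the forged reports and the receiver. For each of the $d$ qubits, read the true and forged positions $i,i'$. If they differ, output the receiver's qubits $i$ and $i'$ with the recorded Pauli corrections. Otherwise output two maximally mixed qubits. Convert the two resulting strings to $RA$ and $R'A'$ by the same channels, which invert the embeddings of $R$ and $A$, and keep $R_BB$. This channel commutes with $\mathsf F$, so its output $\omega_K$ is $\mathsf F$-invariant.

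Compare this with a forger in the ideal experiment who simulates all uses of $\mathcal E$, including the honest parties' shares and the choice of $i$. He runs the given forger and forms $R'$ and $A'$ from the corrected qubits $i'$.

Call a run bad if, for some qubit, the sender received nothing or $i=i'$. Outside bad runs, pair $i$ is untouched by the forger and teleportation is exact. The two experiments then yield the same subnormalized state. Given the erasure pattern, $i$ is independent of $i'$. With $Z$ binomial with parameters $K$ and $1/2$, a run is bad with probability at most
$$d\,\mathbb E\frac2{Z+1}\le\frac{4d}{K+1}.$$
Thus $\omega_K$ is within trace distance $4d/(K+1)$ of $\mathcal K$. If perfect forgers existed for all $K$, compactness would give an invariant state in $\mathcal K$, a contradiction. For some $K$, Lemmas 8 and 9 therefore apply.

*Part 4.* Let $A_0$ and $J$ be qubits and let $\{G_j\}$ be an IC measurement. The procedure measures $\{G_j^{\mathsf T}\}$ on $A_0$ and $\{G_j\}$ on $J$, and gives the receiver the unordered pair of outcomes. All other ports are trivial.

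The sender receives nothing, so her behavior for message $m$ is a joint state $\rho_m$ of all her inputs to $\Lambda$ and $w$. The jammer prepares the state $\rho_{m'}^{\mathsf T}$. He feeds its qubits into the ports $J$ and its classical symbols into the symmetrizing channel of $w$. His outcomes and symbols have the same joint law as those of a sender with message $m'$. The receiver's view is therefore symmetric in $m,m'$, and $\Lambda$ is useless as in part 1.

Put $l_\rho(z)=\sum_jz_j\operatorname{tr}(G_j\rho)$ with formal variables $z_j$. The generating polynomial of an unordered pair of independent outcomes is the product of two such forms. Hence (2) would give a channel $T:A_0'\to J$ with
$$l_{\rho^{\mathsf T}}\,l_{T(\rho')}=l_{\rho'^{\mathsf T}}\,l_{T(\rho)}\quad\text{for all states }\rho,\rho'.$$
Distinct states give non-proportional forms. Unique factorization thus forces $T(\rho)=\rho^{\mathsf T}$, which is not completely positive.

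*Part 5.* Let the jammer use a fixed input on $J$, and independent states drawn from a distribution $q$ for which $w_q$ has capacity $\bar C(w)$. Each use of the procedure is then a fixed channel $\Lambda_0:A_0B_0\to AB$. Let $\Omega$ be the completely depolarizing channel between these systems, and let $D$ be the product of their four dimensions. Comparing Choi operators shows that $D\Omega-\Lambda_0$ is completely positive. The success probability is hence at most $D^k$ times that of a code for $w_q$ with only local randomness. For $k=o(n)$ the claim follows from (A2). ∎

### Proof of Theorem 2

If (2) holds, then $\Lambda_T$ is an invariant state whose $AB$ marginal lies in $\mathcal Q$. Conversely, a jammer who purifies his input holds a purification of $\rho_{AB}$. He can then produce any extension of $\rho_{AB}$ by a local channel. This proves the first claim and, with Theorem 1, the necessity in the second.

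Now suppose that $\mathcal Q$ contains neither extendible nor bound entangled states. Then all its states are distillable. Suppose also that the source is not enabling. By Lemmas 8 and 9, every finite-dimensional test has a perfect forger. We construct an extendible state in $\mathcal Q$.

Call a Hermitian operator $\omega$ on $(AA'B)^{\otimes n}$ *block-positive* if $\operatorname{tr}_{A'^n}(M\omega)\ge0$ for all $M\ge0$ on $A'^n$. Fix measurements $\{G_a\}$ on $A$ and $\{H_b\}$ on $B$ whose effects are bases of the Hermitian operators.

*Step 1: For every $n$ there is an $\mathsf F$-invariant block-positive $\omega_n$ whose $A^nB^n$ marginal is produced by some jammer in $n$ uses.*

Consider the test in which the source is used $n$ times and the sender reports the outcome of a finite measurement $\{M_u\}$ on $A^n$. We require its effects to include all $\frac12G_{a_1}\otimes\dots\otimes G_{a_n}$. The output $u'$ of a perfect forger leaves a subnormalized state $\sigma_{u'}$ on $A^nB^n$, and
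$$\operatorname{tr}_{A^n}(M_u\sigma_{u'})=\operatorname{tr}_{A^n}(M_{u'}\sigma_u).\tag{8}$$
If $\sum_{u'}c_{u'}M_{u'}=0$, then (8) and informational completeness give $\sum_{u'}c_{u'}\sigma_{u'}=0$. So $M_{u'}\mapsto\sigma_{u'}$ extends linearly, and $\sigma_{u'}=\operatorname{tr}_{A'^n}(M_{u'}\omega)$ for a Hermitian $\omega$. By (8), $\omega$ is $\mathsf F$-invariant. Its marginal $\sum_{u'}\sigma_{u'}$ lies in the compact set of states that jammers can produce.

The operator $\omega$ assigns a probability distribution to the outcomes of $(G\otimes G\otimes H)^{\otimes n}$. It therefore lies in a compact set that does not depend on $\{M_u\}$. Any finitely many positive operators occur, up to positive factors, among the effects of an admissible measurement. The finite intersection property now gives $\omega_n$.

*Step 2: Passage to tensor powers.*

Identify distributions of triples $(a,a',b)$ with Hermitian operators on $AA'B$ through $G\otimes G\otimes H$. Draw $n$ triples according to $\omega_n$, and let $\mu_n$ be the law of their empirical distribution. Let $\mu$ be a weak limit of a subsequence. It is $\mathsf F$-invariant.

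The pairs $(a_i,b_i)$ come from an actual attack. Given the earlier pairs, each has the distribution of a state in $\mathcal Q$. Since $\mathcal Q$ is compact and convex, Azuma's inequality shows that $\omega_{AB}\in\mathcal Q$ for all $\omega\in\operatorname{supp}\mu$. By invariance of $\mu$, also $\omega_{A'B}\in\mathcal Q$.

For fixed $m$, sampling $m$ positions with and without replacement agree as $n\to\infty$. Hence $\int\omega^{\otimes m}d\mu$ is a limit of averages of marginals of $\omega_n$, and is block-positive. Contracting some of the $m$ positions with effects $G_a\otimes G_{a'}\otimes H_b$ preserves block positivity. It follows that
$$\int\psi(\omega)\,\omega^{\otimes k}\,d\mu(\omega)$$
is block-positive for every polynomial $\psi$ in the outcome probabilities with nonnegative coefficients. By Bernstein approximation on the simplex, the same holds for all continuous $\psi\ge0$. Concentrating $\psi$ near a point shows that $\omega^{\otimes k}$ is block-positive for every $k$ and every $\omega\in\operatorname{supp}\mu$.

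*Step 3: Positivity.*

Fix such an $\omega$. In $\omega^{\otimes(k+1)}$, trace out $A$ from the last $k$ copies and apply a distillation protocol to their $A'B$ parts. The protocol has product Kraus operators, so it preserves block positivity. Since $\omega_{A'B}$ is distillable, we find in the limit that $\omega\otimes\Phi_{R'R}$ is block-positive across $A'R':ABR$, where $R,R'$ have the dimension of $A$. In particular,
$$\operatorname{tr}_{A'R'}\big[\Phi_{A'R'}(\omega\otimes\Phi_{R'R})\big]\ge0 .$$
By the teleportation identity, the left side is a positive multiple of $\omega$ with $A'$ renamed $R$. So $\omega\ge0$. Then $\int\omega\,d\mu$ is an $\mathsf F$-invariant state with marginal in $\mathcal Q$, a contradiction. ∎

### Proof of Corollary 4

For a classical procedure with trivial $E$, restricting (2) to classical inputs and outputs shows that symmetrizability is exactly the failure of (ii). In that case Theorem 1, with $n=0$, excludes reliable transmission. If (i) fails, independent states drawn from that mixture make the receiver's view independent of the message.

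If both conditions hold, let the receiver choose $b_0$ uniformly and let the sender ignore $a$. This gives an AVC $a_0\mapsto(b_0,b)$, which has $\bar C>0$ by (i). Part 2 of Theorem 1 applies with $\Lambda=v$.

Finally, let $v(a|s,b_0)$ be an AVC from receiver to sender. If $\sum_s\sigma(a',s)v(a|s,b_0)$ is symmetric in $a,a'$, summing over $a'$ shows that a mixture of its states is independent of $b_0$. Then $\bar C(v)=0$. ∎

## Appendix

We prove Theorem 3.

*Converse.* Suppose (3) fails, and put $\nu=(1-\eta)(2P+1)-\frac12$. Then $\nu\ge|2\eta-1|/2$. Consider the Gaussian channel of gain $2\eta$ and added variance $\nu$, followed by a balanced splitting with vacuum into modes $A,A'$. Its output is $\mathsf F$-invariant. Its marginal has gain $\eta$ and added variance
$$\tfrac\nu2+\tfrac14=(1-\eta)\big(P+\tfrac12\big).$$
This is the link with a thermal jamming state of $P$ photons, and we have recovered the known antidegradability region of that channel [28].

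A jammer who injects this state holds the entire Stinespring environment. By uniqueness of dilations he can produce $A'$ from it. So (2) holds with an admissible attack, and the proof of part 1 of Theorem 1 applies unchanged.

*A bounded uncertainty relation.* For $0<\kappa\le1/2$ put $\varphi(z)=2(1-\cos\kappa z)/\kappa^2$. Then $\kappa^{-2}\sin^2\kappa z\le\varphi(z)\le z^2$. We claim that for all real $a,a'$,
$$\varphi(\hat x-a)+\varphi(\hat p-a')\ge1-2\kappa.\tag{9}$$
After a displacement we may take $a=a'=0$. The Weyl relations give
$$[\sin\kappa\hat x,\sin\kappa\hat p]=i\tan(\kappa^2/2)\,\{\cos\kappa\hat x,\cos\kappa\hat p\}.$$
It suffices to consider unit vectors $\psi$ in which the left side of (9) has expectation at most $1$. For these, $\|(1-\cos\kappa\hat x)\psi\|^2\le2\langle1-\cos\kappa\hat x\rangle\le\kappa^2$, and likewise for $\hat p$. The anticommutator thus has expectation at least $2(1-2\kappa)$. The inequality $\langle S^2+T^2\rangle\ge|\langle[S,T]\rangle|$, applied to the two sines, proves (9).

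*The test.* Assume (3), so that $\delta=(1-\eta)(2P+1)/\eta<1$. We use the inference errors of Reid's criterion [29]. The receiver prepares a TMSV state on $BB_0$ and sends $B_0$. With $g=\tanh r$, put
$$\hat e_x=\hat x_B-g\hat x_A/\sqrt\eta,\qquad\hat e_p=\hat p_B+g\hat p_A/\sqrt\eta .$$
The jammer's mode is independent of the TMSV state, so every admissible choice gives
$$\langle\hat e_x^2+\hat e_p^2\rangle\le1-g^2+g^2\delta.\tag{10}$$

The sender measures a uniformly chosen quadrature $o\in\{x,p\}$. She reports $(o,a)$, where $a$ is her outcome multiplied by $g/\sqrt\eta$ for $o=x$ and by $-g/\sqrt\eta$ for $o=p$. The receiver measures an independently and uniformly chosen quadrature $o_B$ and obtains $b$. For a forged report $(o',a')$ define the antisymmetric score
$$f=\mathbb 1[o=o'=o_B]\,\big(\varphi(b-a')-\varphi(b-a)\big).$$

Condition on the forged report, say with $o'=x$. In the conditional state of $AB$, the score has expectation
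$$\tfrac14\big\langle\varphi(\hat x_B-a')-\varphi(\hat e_x)\big\rangle.$$
Imagine that $\hat p_A$ is measured, and apply (9) to the resulting states of $B$. This yields $\langle\varphi(\hat x_B-a')\rangle\ge1-2\kappa-\langle\varphi(\hat e_p)\rangle$. The case $o'=p$ is analogous. Averaging over the forged report and using (10), we obtain
$$4\,\mathbb Ef\ge1-2\kappa-\langle\hat e_x^2+\hat e_p^2\rangle\ge g^2(1-\delta)-2\kappa .$$
Fix $\kappa$ so that the right side is positive. Since $\varphi$ is periodic and Lipschitz, rounding $a$ modulo $2\pi/\kappa$ to a sufficiently fine finite grid preserves a uniform positive bound. The score is bounded, so (7) holds for some $\lambda>0$ and $\theta<1$.

*Repetition.* By approximation in trace norm, we may assume that the jammer selects his purified states $\sigma$ from a countable set. Given $\sigma$, consider the systems he gains in one use, namely the purification and the second output mode. Let $W^\sigma_{u'}$ be their conditional state averaged over the honest outcomes, with weight $e^{-\lambda f}$ evaluated at the forged report $u'$. Fix $\theta'\in(\theta,1)$. By (7) and (S3) there is a state $Y_\sigma$ with $W_{u'}^\sigma\le\theta'Y_\sigma$ for all $u'$.

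For $N$ copies, $\mathbb E\,e^{-\lambda\sum_if_i}$ is a sum over the forger's choices $\sigma_1,\dots,\sigma_N$ and outputs $u_1',\dots,u_N'$. Each term is a positive functional evaluated at $\bigotimes_iW^{\sigma_i}_{u_i'}$. Replacing every factor by $\theta'Y_{\sigma_i}$ can only increase it. The new sum is $\theta'^N$ times the total probability of an experiment in which the forger receives $Y_{\sigma_i}$ after choosing $\sigma_i$. Hence $\mathbb E\,e^{-\lambda\sum_if_i}\le\theta'^N$, and $f$ is a winning score. The proof of Lemma 8 does not use finite dimension, so the link is enabling. ∎
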